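# Circuit Certificates: Characterizing When Partial Linkage Suffices in Tables of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-way table is often stored as its margins and some joint counters. Cao et al. (2026) ask when this storage reaches a declared size and power with no more records than the full table. If the alternative may point in any direction, their certificates require the unstored cells to form a forest, apart from cells that are unlikely to be sampled at all. We give a necessary and sufficient condition for tables of arbitrary dimension, sparsity, and geometry. Up to counters of vanishing mass, storage preserves every local record count to first order exactly when, after trimming, the heavily occupied rows and columns span a forest and a weighted cycle sum is sublinear. The same condition characterizes vanishing Le Cam deficiency and approximate reconstruction. It has a determinant form, and a convex program finds the certificate. On cubic supports of large girth, exact sufficiency needs counters on a third of the cells. Margins alone preserve local record counts up to a sharp threshold of about 0.295 records per cell.

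## 1 Introduction

Margins leave a table undetermined along the cycles of its support graph. Joint counters remove cycles, but each counter has a cost. A finite sample need not expose every cycle, because moving counts around a cycle may be infeasible or very unlikely. Which cycles can be left unresolved without increasing the number of records that a decision requires?

Cao et al. (2026) formalize this storage problem. They characterize the counter sets that are exactly sufficient at every sample size. For a family that sees all cycle directions, these are the sets whose complement is a forest. At a given sample size $t$, they also bound the deficiency by $1-(1-P(R))^t$, maximized over the family, where deleting the exception set $R$ leaves a forest. This bound is useful only when $P(R)=O(1/t)$, and it is not necessary for preservation.

We characterize preservation for the family of all bounded local alternatives. These are the alternatives that need on the order of $t$ records. The table, the null law, and the counters may all vary with $t$. A cell with expected count $x$ receives the weight

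$$\omega(x)=\sum_{n\ge0}\sqrt{p_x(n)\,p_x(n+1)}=\sum_{n\ge 0}p_x(n)\sqrt{\frac{x}{n+1}},\qquad p_x(n)=e^{-x}\frac{x^n}{n!}. \tag{1}$$

A cycle receives the product of its cell weights. The exception set may have any vanishing mass, and cycles may remain if their damped total weight is $o(t)$. Only cycles among heavily occupied rows and columns must all be removed.

Regular supports show the size of the gap. For the uniform law on an $r$-regular support of growing girth, with $x$ expected records per cell,

$$\text{margins alone suffice}\iff (r-1)\,\omega(x)\le1 .$$

Exact sufficiency requires counters on at least a fraction $1-2/r$ of the cells.

There are three contributions.

1. **A complete certificate.** A weighted circuit condition is necessary and sufficient for preserving local record counts. It needs no randomness, expansion, or girth assumption on the support.
2. **Equivalence of the storage targets.** For the full local family, preservation at one size and power is equivalent to vanishing deficiency and to approximate reconstruction. When expected cell counts are bounded, failure affects almost every sign direction.
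3. **Computation and sharp budgets.** A spanning forest and a convex program produce the certificate. On regular supports we obtain the exact threshold for margins and counter budgets that are tight at every integer value of $1/\omega(x)$.

## 2 Related Work

**Testing from unlinked data.** We use the observation model, record count, and deficiency of Cao et al. (2026). Our exception sets extend theirs. Liu and Chen (2026) determine the Bhattacharyya distance between marginal releases up to constants, for fixed alphabets with masses bounded below. Bai and Hsing (2005) and Jiao, Wu, and Xu (2025) determine when dependence can be detected from an unlinked sample. We ask when unlinking has no first-order cost in a growing table. The link between scores and local sufficiency is classical (Le Cam and Yang 1988; Pollard 2011).

**Planted matching.** Moharrami, Moore, and Xu (2019) and Semerjian, Sicuro, and Zdeborová (2020) study the recovery of a hidden matching with independent edge weights. Ding, Wu, Xu, and Yang (2021) prove its sharp Bhattacharyya threshold. We borrow their use of second moments over paths with controlled partial sums. Their converse closes paths into cycles by sprinkling random edges. An arbitrary support offers no such edges, so we leave paths open and charge their ends as monomers (Heilmann and Lieb 1972). Our target also differs. Repeated row and column values can make the matching unrecoverable while the margins remain sufficient.

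**Cycle codes and zeta functions.** Decreusefond and Zémor (1997) and Nelson and van Zwam (2015) bound block-error thresholds of cycle codes through non-backtracking walks. The latter weight paths by a Perron vector. We need a loss of order $t$, so we construct a bounded substitute for that vector. Koetter, Li, Vontobel, and Walker (2005) connect cycle codes to zeta functions. Lemma 6 is a form of the weighted Ihara–Bass identity (Watanabe and Fukumizu 2009).

These works supply exact sufficiency, fixed-alphabet comparisons, and recovery thresholds in homogeneous models. They do not characterize decision preservation for general tables.

## 3 Problem Formulation and the Circuit Certificate

**Observation model.** Let $G=(V,E)$ be a finite bipartite graph. Its vertices are rows and columns, and its edges are cells. Let $P$ be a positive law on $E$. Independent records produce a count table $N$. A design $S\subseteq E$ stores all margins and the counts $(N_e)_{e\in S}$. All objects depend on a horizon $t$, which tends to infinity along a sequence.

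**Decision target.** Fix $0<\alpha<\beta<1$. For a constant $B$, put

$$\mathcal H_B=\{h\in\mathbb R^E:\ \mathbb E_Ph=0,\ \|h\|_\infty\le B\},\qquad Q_h(e)=P(e)\bigl(1+h_e/\sqrt t\bigr).$$

Let $K_S(h)$ be the least number of records at which a randomized stored test of $P$ against $Q_h$ has size at most $\alpha$ and power at least $\beta$. Write $K_{\rm full}=K_E$.

Let $\operatorname{def}_{S,n}(B)$ be the reverse deficiency with $n$ records. It is the least worst-case total variation error, over $h\in\mathcal H_B$, of a single kernel that simulates the table from the stored data. A set $S'\supseteq S$ is a *negligible extension* if $P(S'\setminus S)\to0$.

**Hubs.** For $e\notin S$, put $\lambda_e=tP(e)$ and $\omega_e=\omega(\lambda_e)$. Put $d_v=\sum_{e\ni v,\,e\notin S}\lambda_e$, and discard vertices with $d_v=0$. Fix sets $U\subseteq V$ of *hubs* such that

$$|U|=o(t),\qquad \varepsilon_M:=\limsup_{t}\frac1t\sum_{v\notin U,\ d_v>M}d_v\ \longrightarrow\ 0\quad(M\to\infty). \tag{2}$$

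Every sequence of tables has a subsequence on which such sets exist. Pass to one on which $t^{-1}\sum_{d_v>j}d_v$ converges for every integer $j$. Then take $U=\{v:d_v>M_t\}$ with $M_t\to\infty$ slowly enough.

An unstored cell is a *hub cell* if both its ends are hubs. Otherwise it is *ordinary*.

**Circuit certificates.** A set $R$ of unstored cells is *admissible* if the hub cells outside $R$ form a forest. A *circuit* is a cycle of ordinary cells in the multigraph obtained by identifying all hubs. Thus it is a cycle avoiding $U$, or a route between hubs through distinct non-hub vertices. For $0<z<1$, define

$$\Xi_z(R)=\sum_{\text{circuits }C\text{ of }G-S-R}\ \prod_{e\in C}z\,\omega_e .$$

A walk is *non-backtracking* if it never immediately reverses a step. Given cell weights $b$, a walk $\gamma$ has product weight $b(\gamma)$. The non-backtracking matrix has entries $\mathsf B_{u\to v,\,v\to w}=b_{vw}$ for $w\ne u$, and zeros elsewhere. Take $b=z\omega$, form $\mathsf B$ on $G-S-R-U$, and define

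$$\Xi^{\rm nb}_z(R)=\sum_{k\ge1}\frac{\operatorname{tr}\mathsf B^k}{k}+\sum_\gamma b(\gamma). \tag{3}$$

The last sum ranges over *hub walks*. These are non-backtracking walks of length at least two in $G-S-R$ with ends in $U$ and interior outside $U$.

When finite, the first sum equals $-\log\det(I-\mathsf B)$, the logarithm of a weighted Ihara zeta function. The second is then computed from $(I-\mathsf B)^{-1}$. Every circuit appears in (3), so $\Xi_z\le\Xi_z^{\rm nb}$.

**Theorem 1 (Complete certification of linkage storage).** *The following statements are equivalent.*

1. ***Record count.*** *Some negligible extension $S'$ satisfies, for every $B$ and $c<1$,*
$$K_{S'}(h)/K_{\rm full}(h)\to1$$
*uniformly over $h\in\mathcal H_B$ with $K_{\rm full}(h)\le ct$.*
2. ***Deficiency.*** *Some negligible extension satisfies $\max_{n\le ct}\operatorname{def}_{S',n}(B)\to0$ for every $B$ and $c<1$.*
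3. ***Reconstruction.*** *For some negligible extension and every $c<1$, the stored data of $\lfloor ct\rfloor$ records admit an estimator with $\mathbb E_P\|\widehat N-N\|_2^2=o(t)$.*
4. ***Circuit certificate.*** *For every $z<1$, there are admissible sets $R$ with $P(R)\to0$ and $\Xi_z(R)=o(t)$.*
5. ***Determinant certificate.*** *Statement 4 holds with $\Xi_z^{\rm nb}$ in place of $\Xi_z$.*

*If $\max_e\lambda_e$ is bounded, or the hub cells have $P$-mass $o(1)$, the equivalence also holds with $S'=S$.*

For a fixed table and law, take $U=V$. The certificate then says that $G-S$ is a forest, which is the saturation condition of Cao et al. If all $d_v$ are bounded, take $U=\varnothing$. The certificate then says that the trimmed zeta function is $e^{o(t)}$ at every $z<1$.

Section 4 proves $4\Rightarrow1\Leftrightarrow2\Rightarrow3$ and the final assertion. Section 5 proves $3\Rightarrow5$. The implication $5\Rightarrow4$ is immediate.

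## 4 Certifying Sufficiency

**Poisson model.** For an intensity $\mu\le\lambda$, let the unstored counts be independent with $N_e\sim\operatorname{Poi}(\mu_e)$. Write $p$ for their law, $D$ for their margins, and $D^\circ$ for the non-hub margins. Entropy $H$ is in nats. Define

$$\Lambda_\mu(h)=\mathbb E\operatorname{Var}(\langle h,N\rangle\mid D),\qquad \operatorname{mmse}_\mu=\sum_e\mathbb E\operatorname{Var}(N_e\mid D).$$

The function $\sqrt{\Lambda_\mu}$ is a seminorm, and $\Lambda_\mu(h)\le\sum\mu_eh_e^2$. If $\mu'\le\mu$, revealing an independent part of intensity $\mu-\mu'$ shows that $\Lambda_{\mu'}\le\Lambda_\mu$.

Let $\Lambda^{(n)}(h)$ be the same loss for exactly $n$ records from $P$. It is nondecreasing in $n$ and at most $n\|h\|_\infty^2$. Its average over $n\sim\operatorname{Poi}(ct)$ is $\Lambda_{c\lambda}(h)$. Hence a loss is $o(t)$ for every $c<1$ in one model exactly when it is so in the other.

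**Cell weights.** We use three facts about (1).

- We have $\omega(x)<1$ and $\omega(x)\le\sqrt x$. Also $\omega(cx)\ge\sqrt c\,\omega(x)$ for $c<1$.
- For $c<1$ and $M<\infty$, some $z<1$ satisfies $\omega(cx)\le z\omega(x)$ on $(0,M]$. Indeed, adding Poisson noise cannot decrease a Bhattacharyya coefficient. So the nonconstant analytic function $\omega$ is strictly increasing. The ratio tends to $\sqrt c$ at zero.
- We have $\sum_n\sqrt{p_x(n)p_x(n+j)}\le\omega(x)^{|j|}$. The left side is a convolution of log-concave sequences, so it is log-concave in $j$. It is also even and equals one at zero.

**Lemma 1 (Decisions and loss).** *For a given design, the properties in Statements 1 and 2 are each equivalent to*

$$\sup_{\|h\|_\infty\le1}\Lambda_{c\lambda}(h)=o(t)\quad\text{for every }c<1. \tag{4}$$

*They imply the property in Statement 3.*

*Proof.* Consider sequences $h\in\mathcal H_B$ and $n\le t$. Put $\sigma^2=\mathbb E_Ph^2$ and $Z=\langle h,N\rangle/\sqrt t$. The full likelihood ratio $L$ satisfies

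$$\mathbb EL^2\le e^{B^2},\qquad \log L=Z-n\sigma^2/(2t)+o_P(1).$$

By the central limit theorem, the full power is $\Phi(\sigma\sqrt{n/t}+\Phi^{-1}(\alpha))+o(1)$. So $K_{\rm full}\sim tq^2/\sigma^2$ in the relevant range, where $q=\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)$.

Assume (4). Then $Z$, and hence $L$, is within $o_P(1)$ of a function of the stored data. Uniform integrability gives $\mathbb E|L-\mathbb E[L\mid\text{stored}]|\to0$. This expectation is twice the error of the kernel that samples the table conditionally under $P$. The sequences were arbitrary, so the deficiency vanishes.

Assume the deficiency vanishes. For small fixed $\delta>0$, the full power at $\lceil(1+\delta)K_{\rm full}\rceil$ exceeds $\beta$ by a constant. Simulate the full test and rescale it to size $\alpha$, as in Cao et al. This loses $o(1)$ power and proves the record count property.

Now suppose that $\|h\|_\infty\le1$ and $\Lambda_{c\lambda}(h)\ge\delta t$ along a subsequence. Constants do not affect the loss, so $\operatorname{Var}_Ph\ge\delta$. Choose $c<c_1<c_2<1$. Center and rescale $h$ so that $K_{\rm full}\sim c_2t$. We claim that

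$$\liminf K_S(h)/K_{\rm full}(h)>1. \tag{5}$$

Otherwise, along a further subsequence, a stored test $\varphi$ with $n\sim c_2t$ records has size at most $\alpha$ and power at least $\beta$. Put $a=q\Phi^{-1}(1-\alpha)$, $\ell=e^{a-q^2/2}$, and $\varphi^*=\mathbf 1\{L>\ell\}$. The size and power of $\varphi^*$ tend to $\alpha$ and $\beta$. Therefore

$$\mathbb E\,|\varphi^*-\varphi|\,|L-\ell|=\mathbb E(\varphi^*-\varphi)(L-\ell)\le o(1).$$

The limit law of $L$ is continuous, so $\mathbb E|\varphi-\mathbf 1\{Z>a\}|\to0$.

Condition on the first $n_1=\lfloor c_1t\rfloor$ records, and let $Z_1$ be their contribution to $Z$. Stored data are additive. So the conditional mean of $\varphi$ depends only on the stored data of these records. The conditional mean of $\mathbf 1\{Z>a\}$ is $\Phi((Z_1-a)/s)+o(1)$, where $s=q\sqrt{1-c_1/c_2}$. Inverting $\Phi$ puts the tight variable $Z_1$ within $o_P(1)$ of a stored function. Its fourth moment is bounded, so $\Lambda^{(n_1)}(h)=o(t)$. This contradiction proves (5).

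Finally, the average of $\Lambda_\mu(h)$ over sign vectors $h$ is $\operatorname{mmse}_\mu$. Thus (4) gives reconstruction. ∎

The next lemma converts entropy into decision loss. It combines a pinning argument (Montanari 2008) with inverse probability weighting (Horvitz and Thompson 1952). The audits occur only in the proof.

**Lemma 2 (Two audits).** *Let $J$ be a set of cells whose rows have $d_v\le M$. Let $h$ be supported on $J$, with $\|h\|_\infty\le1$. For $\mu\le\lambda$ and $0<r<1$,*

$$\Lambda_{(1-r)^2\mu}(h)\le C(M,r)\sqrt{t\,H_\mu(N_J\mid D)} .$$

*The same holds with columns in place of rows.*

*Proof.* Two independent audits each reveal every record with probability $r$. The unrevealed records form an independent table of intensity $(1-r)^2\mu$. So the left side is the least mean squared error for $\langle h,N\rangle$ given $D$ and both audits.

Let $N_v$ be the part of row $v$ in $J$. Let $I_v$ and $I'_v$ indicate that the first and second audit, respectively, reveal all $D_v$ records of that row. Given $D$, these indicators are independent of each other and of $N$. They have mean $r^{D_v}$.

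Let $\widehat N_v$ be a most probable value of $N_v$ given $D$ and the first audit. Fix $D$ and apply the chain rule to $(N_v:I_v=1)$ given $I$. The earlier revealed rows are functions of the first audit. Conditional entropy also bounds the probability of a wrong best guess. Averaging over $D$ gives

$$\sum_v\mathbb E\bigl[r^{D_v}\mathbf 1\{\widehat N_v\ne N_v\}\bigr]\le H(N_J\mid D).$$

Use the estimator $\sum_v\bigl(\langle h,\widehat N_v\rangle+r^{-D_v}I'_v\langle h,N_v-\widehat N_v\rangle\bigr)$. It is unbiased given $N$ and the first audit. By Cauchy–Schwarz, its mean squared error is at most

$$\sum_v\mathbb E\bigl[4D_v^2r^{-D_v}\mathbf 1\{\widehat N_v\ne N_v\}\bigr]\le4\Bigl(\sum_v\mathbb E\,D_v^4r^{-3D_v}\Bigr)^{1/2}H(N_J\mid D)^{1/2}.$$

Each expectation in the last sum is at most $C(M,r)d_v$. ∎

**Proof that Statement 4 gives (4) after a negligible extension.** Fix $c,r\in(0,1)$ and $M_0\le M$. Choose $z$ with $\omega(cx)\le z\omega(x)$ on $(0,M]$, and take $R$ from Statement 4. Work at intensity $c\lambda$. Let $N'$ be the table on the ordinary cells outside $R$ whose non-hub ends have $d_v\le M$. Let $D'$ be its non-hub margins.

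Every integer table $\delta$ on these cells with zero non-hub margins is a sum of alternating unit moves on circuits, without cancellation. This is the cycle decomposition of a circulation. Each circuit has two signings. Jensen's inequality and subadditivity of the square root give

$$\begin{aligned}
H(N'\mid D')&=\mathbb E\log\sum_\delta\frac{p(N'+\delta)}{p(N')}\le2\log\sum_\delta\prod_e(z\omega_e)^{|\delta_e|}\\
&\le-4\sum_C\log\Bigl(1-\prod_{e\in C}z\omega_e\Bigr)\le\frac{4\,\Xi_z(R)}{1-z}=o(t).
\end{aligned}$$

The omitted ordinary cells have total intensity at most $\varepsilon_Mt+o(t)$. Let $s_v$ be their share of $d_v$, for $v\notin U$. Given $D_v$, the difference $D_v-D'_v$ is binomial with entropy at most $2D_v\sqrt{s_v}$. Hence

$$H(N'\mid D)\le o(t)+2\sum_{v\notin U}d_v\sqrt{s_v}\le4t\sqrt{\varepsilon_M}+o(t).$$

Apply Lemma 2 with the bound $M_0$, once for rows and once for columns. The ordinary cells not covered have intensity at most $2\varepsilon_{M_0}t+o(t)$. Thus every $h$ supported on ordinary cells with $\|h\|_\infty\le1$ satisfies

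$$\Lambda_{(1-r)^2c\lambda}(h)\le C(M_0,r)\,\varepsilon_M^{1/4}\,t+6\varepsilon_{M_0}t+o(t).$$

Let $M\to\infty$ and then $M_0\to\infty$. This proves (4) for directions supported on ordinary cells.

If the hub cells have total intensity $o(t)$, then (4) follows with $S'=S$. This covers bounded $\lambda_e$, since a forest on $U$ has $o(t)$ cells.

In general, take $R$ from Statement 4 at $z=1/2$ and store its hub cells. Root the remaining forest of hub cells. Group its cells by depth modulo $\ell$, and store the lightest group. That group has mass at most $1/\ell$, and the remaining trees have depth at most $\ell$.

Given $\|h\|_\infty\le1$, choose $f$ supported on $U$ with $|f|\le\ell$ and $h_{uv}=f_u+f_v$ on these trees. The vector $h_{uv}-f_u-f_v$ has the same loss as $h$. It vanishes on unstored hub cells and is bounded by $\ell+1$. Letting $\ell\to\infty$ slowly enough proves (4) for a negligible extension. ∎

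## 5 Certifying Necessity

Assume Statement 3 and fix $z<1$. Choose $c\in(z^2,1)$. Replace $\lambda$ by $c\lambda\mathbf 1_{E\setminus S'}$ and $z$ by $z/\sqrt c$. This can only increase the surviving weights $z\omega_e$, and $S'\setminus S$ will be placed in $R$. Keep the original numbers $d_v$. We now have

$$\operatorname{mmse}_\lambda=o(t),\qquad \sum_{e\ni v}\lambda_e\le d_v,\qquad\sum_vd_v\le2t.$$

By a diagonal argument, it suffices to find admissible sets of arbitrarily small limiting mass with $\Xi_z^{\rm nb}=o(t)$. In the Poisson model on any subgraph, let $\widehat N$ be the rounded posterior mean. Monotonicity gives

$$\mathbb E\|\widehat N-N\|_1\le4\operatorname{mmse}_\lambda=o(t).$$

### 5.1 Trimming the Support

Put $a_v=1$ on hubs and $a_v=d_v$ elsewhere. Define $\kappa_{uv}=\lambda_{uv}/(a_ua_v)$. Fix constants $M,\Gamma\ge1$.

Let $G_0$ consist of the cells with $\lambda_e\le M$ whose non-hub ends have $d_v\le M$. Call a cell of $G_0$ *weak* if $\kappa_e<1/\Gamma$. Let $G_1$ consist of the other cells of $G_0$, and put $G_2=G_1-U$.

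**Lemma 3 (Trimming).**

- *(a) For $\Gamma>1$, the weak cells have total intensity at most $C(M)\,t/\log\Gamma+o(t)$.*
- *(b) In the model on $G_1$, we have $H(N\mid D^\circ)=o(t)$.*
- *(c) The hub cells outside a maximum-weight spanning forest have total intensity $o(t)$.*

*Proof.* On any subgraph, the hub margins satisfy $H(D_U)\le|U|\log\bigl(e(1+2t/|U|)\bigr)=o(t)$.

(a) Work on $G_0$. Let $T$ be the set of weak cells with $N_e\ge1$ and $\widehat N_e\ge1$. Let $f$ be the non-hub margins of $\mathbf 1_T$. The triple $(N-\mathbf 1_T,f,D_U)$ determines $D$, and hence $\widehat N$. Specifying $T$ inside $\operatorname{supp}\widehat N$ then determines $N$. Therefore

$$\tilde p(N)=p(N-\mathbf 1_T)\,\Pr(D_U)\,2^{-|\operatorname{supp}\widehat N|}\prod_{v\notin U}p_{d_v}(f_v)$$

has total mass at most one, and $\mathbb E\log(\tilde p/p)\le0$. Since $\prod_{v\notin U}d_v^{f_v}=\prod_{uv\in T}a_ua_v$,

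$$\frac{\tilde p(N)}{p(N)}\ge\frac{\Gamma^{|T|}e^{-2t}\Pr(D_U)}{2^{|\operatorname{supp}\widehat N|}\prod_{v\notin U}D_v!}.$$

We have $\mathbb E\log D_v!\le\mathbb ED_v(D_v-1)\le Md_v$ and $\mathbb E|\operatorname{supp}\widehat N|\le t+o(t)$. So $\mathbb E|T|\log\Gamma\le C(M)t$. Also $\mathbb E|T|\ge e^{-M}\sum_{e\text{ weak}}\lambda_e-o(t)$.

(b) Call a cell possible if its non-hub ends have positive margins. On $G_1$, this has probability at most $\lambda_{uv}+a_ua_v\le(1+\Gamma)\lambda_{uv}$. Other cells are known to be empty. Encode each possible error $N_e-\widehat N_e$ by a two-sided geometric law with ratio $s$. Then

$$H(N\mid D)\le(1+\Gamma)\,t\log\frac{1+s}{1-s}+o(t)\log\frac1s .$$

Let $s\to0$ after $t\to\infty$, and add $H(D_U)$.

(c) The hub cells of $G_1$ are independent of $D^\circ$. Each has entropy at least $c(M)\lambda_e$. By (b), their total intensity is $o(t)$. By (a), the same holds for all hub cells with $\lambda_e\le M$, for each fixed $M$.

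Let $A_s$ be the set of hub cells with $\lambda_e\ge s$, and let $\nu_s$ be its cycle rank. Fix $\theta>1$. For $s\ge1$, put $A=A_s\setminus A_{\theta s}$. Let $\mathcal F$ be a spanning forest of $A$, and let $D^A$ be the margins of $N_A$.

One margin in each component is redundant, which leaves $|\mathcal F|$ margins. For $x\ge1$, the entropy of $\operatorname{Poi}(x)$ is $\frac12\log x+O(1)$. Independence of the counts gives

$$\sum_{e\in A\setminus\mathcal F}I(N_e;D^A)\le H(D^A)-H(N_{\mathcal F})\le\sum_{v\in V(A)}\bigl(C+\tfrac12\log(\theta\deg_Av)\bigr)\le C(\theta)|A|.$$

Put $V_e=\mathbb E\operatorname{Var}(N_e\mid D)$ in the whole model. Monotonicity and the Gaussian entropy bound give $I(N_e;D^A)\ge\frac12\log\frac{\lambda_e}{1+V_e}-C$. So, for small $\delta=\delta(\theta)$, at most $|A|/\theta$ cells of $A\setminus\mathcal F$ have $1+V_e\le\delta\lambda_e$. Thus

$$\nu_s\le|A_{\theta s}|+\frac{|A_s|}\theta+\frac1\delta\sum_{e\in A_s}\frac{1+V_e}{\lambda_e}.$$

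A maximum-weight spanning forest $\mathcal F^*$ omits exactly $\nu_s$ cells of $A_s$. Summing over the omitted hub cells gives

$$\sum_{e\notin\mathcal F^*}(\lambda_e-M)_+=\int_M^\infty\nu_s\,ds\le\frac{2t}\theta+\frac t{\delta M}+o(t).$$

Hub cells with $\lambda_e\le2M$ are negligible. The others satisfy $\lambda_e\le2(\lambda_e-M)$. Let $M\to\infty$ and then $\theta\to\infty$. ∎

### 5.2 Short Circuits

From now on, work in the model on $G_1$. A *move* $\xi$ consists of the following data.

- Its support is a circuit, or a path of odd length in $G_2$.
- Its signs $\delta_\xi=\pm1$ alternate. Both end cells of a path are negative.
- It prescribes the count of each supporting cell. Negative cells have positive counts.

The move *occurs* if $N$ has these counts. Write $p(\xi)$ for the probability of occurrence, and $p(\xi,\xi')$ for joint occurrence. Write $\xi\sim\xi'$ if two moves share a non-hub vertex. This includes $\xi=\xi'$.

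Fix $\varrho\ge0$. For a circuit, let $w(\xi)$ be the value of $p(N+\delta_\xi)/p(N)$ when $\xi$ occurs. For a path with ends $u,v$, multiply this ratio by $\varrho^2d_ud_v$.

**Lemma 4 (Entropy from open paths).** *For any weights $0\le\pi(\xi)\le p(\xi)w(\xi)$,*

$$H(N\mid D^\circ)+2\varrho t\ \ge\ \sum_\xi\pi(\xi)-\frac12\sum_{\xi\sim\xi'}\pi(\xi)\pi(\xi')\frac{p(\xi,\xi')}{p(\xi)p(\xi')} .$$

*The last sum is over ordered pairs.*

*Proof.* Let $\bar p$ be the law of $D^\circ$, and let $q=\bigotimes_{v\notin U}\operatorname{Poi}(\varrho d_v)$. Gibbs' inequality gives

$$H(N\mid D^\circ)=\mathbb E\log\frac{\bar p(D^\circ)}{p(N)}\ge\mathbb E\log\frac{(\bar p*q)(D^\circ)}{p(N)}.$$

Let $\mathcal Z(x)$ be the sum of $\prod x_\xi$ over families of occurring moves that pairwise share no non-hub vertex. Applying such a family lowers each path-end margin by one. The law $q$ can supply these missing units. Distinct families give distinct tables. Hence the last ratio is at least $e^{-2\varrho t}\mathcal Z(w)$.

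Put $x_\xi=\mathbf 1\{\xi\text{ occurs}\}\pi(\xi)/p(\xi)$, so that $\mathcal Z(w)\ge\mathcal Z(x)$. A family drawn with weights $sx$ contains $\xi'$ with probability at most $sx_{\xi'}$. Therefore

$$\frac d{ds}\log\mathcal Z(sx)\ge\sum_\xi x_\xi\Bigl(1-s\sum_{\xi'\sim\xi}x_{\xi'}\Bigr).$$

Integrate over $[0,1]$ and take expectations. ∎

For a subgraph $F$, put $d(F)=\prod_{v\in V(F)\setminus U}d_v$. Every non-hub vertex $v$ of $G_1$ satisfies

$$\sum_{w:\,vw\in G_1}a_w\le\Gamma. \tag{6}$$

Let $\Omega$ be the symmetric matrix of weights $\omega_e$ on $G_2$. Let $\Omega'$ be its part with $\kappa_e>\Gamma'$, for a constant $\Gamma'\ge1$. Let $\chi_v$ be the sum of $\omega_{uv}$ over hub neighbors $u$ in $G_1$.

On $G_2$ we have $\omega_{vw}\sqrt{d_w}\le\lambda_{vw}/\sqrt{\kappa_{vw}d_v}$. The Schur test with the vector $\sqrt d$, together with (6), gives

$$\|\Omega\|\le\sqrt\Gamma,\qquad\|\Omega'\|\le1/\sqrt{\Gamma'},\qquad\|\Omega\|_F^2\le2t,\qquad\|\chi\|_2^2\le2\Gamma t. \tag{7}$$

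**Lemma 5 (Short circuits).** *Fix $k$ and $\Gamma'$.*

- *(a) Restrict $G_1$ to cells with $\kappa_e\le\Gamma'$. Then $\sum_Fd(F)=o(t)$, where $F$ has at most $k$ cells and is a circuit or a connected subgraph of $G_2$ containing a cycle.*
- *(b) On $G_1$, the terms of length $k$ in (3) sum to $o(t)$.*

*Proof.* (a) Constants may depend on $k,M,\Gamma,\Gamma'$. Start from a subgraph $F$ of bounded size. Add boundedly many cells, each attached at a non-hub vertex already present. By (6), the resulting subgraphs $F'$ satisfy $\sum d(F')=O(d(F))$. So it suffices to treat circuits.

Give each circuit $C$ one signing. Prescribe count one on negative cells and zero on positive cells. Each non-hub vertex of $C$ meets one cell of each sign. Hence $p(\xi)\asymp d(C)$ and $w(\xi)\asymp1$.

The negative cells of two such moves cover all their non-hub vertices. So $p(\xi,\xi')=O(d(C\cup C'))$. The extension bound gives $\sum_{\xi'\sim\xi}p(\xi,\xi')=O(d(C))$. Apply Lemma 4 with $\varrho=0$ and $\pi=\theta p$, for a small constant $\theta$. It gives $\sum_Cd(C)=O(H(N\mid D^\circ))=o(t)$.

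(b) Let $\gamma$ be a closed non-backtracking walk or a hub walk with all $\kappa_e\le\Gamma'$. Each visit to a non-hub vertex $v$ contributes a factor $O(d_v)$, so its weight is $O(d(\gamma))$. Either $\gamma$ is a circuit, or its trace in $G_2$ contains a cycle. By (a) and (6), these walks contribute $o(t)$.

An ordinary cell at a hub has $\kappa_e\le1$. So all remaining walks use $\Omega'$. By (7), they contribute at most

$$k\,\|\Omega'\|\,\|\Omega\|^{k-3}\bigl(\|\Omega\|_F^2+\|\chi\|_2^2\bigr)\le C(k,\Gamma)\,t/\sqrt{\Gamma'}.$$

Let $\Gamma'\to\infty$. ∎

### 5.3 Long Walks

Consider a graph with edge weights $0<b_e<1$. On directed edges, let $\mathsf b$ be the diagonal weight matrix and let $\mathsf J$ be reversal. Let $\mathsf T$ map each directed edge to its head.

**Lemma 6 (Ihara–Bass inequality).** *Suppose $\mathsf B$ has spectral radius below one. Put*

$$\mathsf X=\mathsf J\mathsf b(I-\mathsf B)^{-1},\qquad\mathsf Y=(\mathsf b\mathsf J-\mathsf b^2)(I-\mathsf b^2)^{-1},\qquad\mathsf H=I-\mathsf T\mathsf Y\mathsf T^\top .$$

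*Then $\mathsf H\succ0$ and $\mathsf X\succeq\mathsf Y$.*

*Proof.* Direct calculation gives $\mathsf B\mathsf b^{-1}\mathsf J=\mathsf T^\top\mathsf T-I$ and $\mathsf Y^{-1}=I+\mathsf b^{-1}\mathsf J$. Hence $\mathsf X^{-1}=\mathsf Y^{-1}-\mathsf T^\top\mathsf T$. By the Woodbury identity, $\mathsf H$ is invertible and

$$\mathsf X=\mathsf Y+\mathsf Y\mathsf T^\top\mathsf H^{-1}\mathsf T\mathsf Y.$$

This also holds for the weights $sb$ with $0<s\le1$. The symmetric matrix $\mathsf H$ stays invertible and tends to $I$ as $s\to0$. So it is positive definite. ∎

**Lemma 7 (Long walks).** *Fix $z<1$ and $\varepsilon>0$. There is $\eta>0$ such that, for all large $t$, some numbers $y_v\in[1/(2\sqrt\Gamma),1]$ on $G_2$ satisfy*

$$\sum_{v:\,y_v<1}d_v\le\varepsilon t,\qquad\|W\|\le1/\eta .$$

*Here $W_{uv}$ is the total weight of non-backtracking walks from $u$ to $v$ in $G_2$, including length zero, under the weights $b_{vw}=z\omega_{vw}y_vy_w$.*

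*Proof.* Constants $c_0$ and $C$ depend only on $z,\varepsilon,M,\Gamma$. We will choose a large odd $k$ and then $\eta\le1/2$, both independently of $t$.

**A bounded fixed point.** Consider vectors with $0\le y_v\le1$ and $0\le\psi_{uv}\le\sqrt{d_v}$, where $uv$ is directed. Map them to

$$y'_v=\min\Bigl\{1,\frac{(1-\eta)\sqrt{d_v}}{\sum_wz\omega_{vw}y_w\psi_{vw}}\Bigr\},\qquad\psi'_{uv}=\eta\sqrt{d_v}+y'_v\sum_{w\ne u}z\omega_{vw}y_w\psi_{vw}.$$

A zero denominator gives $y'_v=1$. This is a continuous self-map of a compact convex set, so Brouwer's theorem gives a fixed point. At that point,

$$\psi_{uv}=\phi_v-b_{vu}\psi_{vu},\qquad\phi_v:=\eta\sqrt{d_v}+\sum_wb_{vw}\psi_{vw}\le\sqrt{d_v}.$$

The last inequality is an equality when $y_v<1$. The denominator above is at most $\sqrt{\Gamma d_v}$, so $y_v\ge1/(2\sqrt\Gamma)$.

We have $\psi>0$ and $\mathsf B\psi\le(1-\eta)\psi$. Thus all walk sums converge geometrically, and $\phi=\eta W\sqrt d$. The Schur test gives $\|W\|\le1/\eta$. It remains to prove $\sum\phi_v^2\le\varepsilon t$. Suppose this fails along a subsequence.

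**A measure of linear mass.** For a non-backtracking walk $\gamma=(v_0,\dots,v_j)$, put

$$\pi(\gamma)=\psi_{v_1v_0}\,b(\gamma)\,\psi_{v_{j-1}v_j}.$$

Let $m_j$ be the total mass at length $j$. The extensions of $\gamma$ by fixed numbers of steps on each side have total mass at most $\pi(\gamma)$. Walks of a given length with $v$ in a given position have mass at most $\phi_v^2$. In particular $m_j\le2t$. The fixed point equation also gives

$$m_j-m_{j+1}\le\eta\sum_v\sqrt{d_v}\,\phi_v\le2\eta t.$$

Put $x_v=\max_wb_{vw}\psi_{vw}$, with $x_v=0$ at isolated vertices. Put $\Delta=\sum_v\phi_v(\phi_v-x_v)$. Then

$$m_1\ge\sum_v(\phi_v-\eta\sqrt{d_v})(\phi_v-x_v)\ge\Delta-2\eta t.$$

For $q\ge2$, we have $\phi_v^q-x_v^q\le q\phi_v^{q-1}(\phi_v-x_v)$ and $x_v^q\le\sum_wz^{q-2}\lambda_{vw}\phi_w^q$. Summation gives

$$\sum_v\phi_v^q\le qM^{q/2-1}\Delta+z^{q-2}\sum_vd_v\phi_v^q. \tag{8}$$

Choose $q>2$ with $Mz^{q-2}\le1/2$. Then $\sum\phi_v^q\le C\Delta$. At most $4t$ vertices have $d_v>1/2$. Equation (8) with exponent two and Hölder's inequality now give

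$$\frac{\varepsilon t}2\le\frac12\sum_v\phi_v^2\le2\Delta+M(4t)^{1-2/q}(C\Delta)^{2/q}.$$

So $\Delta\ge2c_0t$ for some $c_0\in(0,1)$. Taking $\eta=c_0/(2k)$ gives $m_k\ge c_0t$.

**Diffusive likelihood increments.** Independently give each step of a walk a mark $n\ge0$. On cell $e$, its law is $\sqrt{p_{\lambda_e}(n)p_{\lambda_e}(n+1)}/\omega_e$. Extend $\pi$ to marked walks in this way. Define

$$Y_i=\log\frac{\kappa_{e_i}}{n_i+1},\qquad Z_j=\sum_{i\le j}(-1)^iY_i.$$

Since $\lambda_e\le M$, the variable $\log(n+1)$ has bounded second moment. So, given the cell $e$, the increment $Y$ has bounded variance. Its mean $g_e$ satisfies $g_e^2\le C(1+\log^2\kappa_e)$.

On a directed cell $e=uv$, we have

$$\pi(e)\le\lambda_e/\sqrt{\kappa_e},\qquad b_e^2\psi_{uv}^2\le\lambda_ed_v\le\lambda_e/\kappa_e. \tag{9}$$

Because $\kappa_e\ge1/\Gamma$, both bounds remain $O(\lambda_e)$ after multiplication by $1+g_e^2$. In particular, $\int Y_i^2\,d\pi\le Ct$ on walks of length $k$.

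Make $g$ antisymmetric by changing its sign on steps from a column to a row. Write $g(\gamma)$ for its sum along $\gamma$. Put

$$r_j=\sum_{|\gamma|=j+1}\pi(\gamma)\,g(e_1)\,g(e_{j+1}).$$

The entry $\mathsf X_{e,e'}$ sums walks that begin with the reverse of $e$ and end with $e'$. Apply Lemma 6 with weights $sb$ to the vector $g\psi$. Antisymmetry makes its $\mathsf X$-form equal to $-\sum_js^{j+1}r_j$. Hence (9) gives

$$\sum_{j\ge0}s^{j+1}r_j\le-(g\psi)^\top\mathsf Y(g\psi)\le\frac1{1-z^2}\sum_{e\text{ directed}}g_e^2\bigl(\pi(e)+b_e^2\psi_e^2\bigr)\le Ct. \tag{10}$$

Give each finite non-backtracking walk $\bar\gamma$ from $u$ to $v$ the weight $\eta^2\sqrt{d_ud_v}\,b(\bar\gamma)$. Then $\pi(\gamma)$ is the weighted number of occurrences of $\gamma$ as a subwalk. Let $f(\theta)\ge0$ be the weighted sum of $|\sum_lg(e_l)e^{\mathrm il\theta}|^2$ over all $\bar\gamma$. Its Fourier coefficients are $r_{|j|}$.

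Let $\mathcal P_s$ be the Poisson kernel with $s=1-1/(2j)$. We have

$$\Bigl|\sum_{l=1}^je^{\mathrm il\theta}\Bigr|^2\le\min\{j^2,\sin^{-2}(\theta/2)\}\le9j\,\mathcal P_s(\theta).$$

Apply Parseval's identity to the sliding sums of length $j$, and then use (10). This gives

$$\sum_{|\gamma|=j}\pi(\gamma)g(\gamma)^2\le\frac{9j}{2\pi}\int_{-\pi}^{\pi}\mathcal P_sf\,d\theta\le18j\sum_{l\ge0}s^lr_l\le Cjt.$$

Given the walk, $Z_j$ has mean $\pm g(v_0,\dots,v_j)$ and variance at most $Cj$. So $\int Z_j^2\,d\pi\le Cjt$ on walks of length $k$. Now

$$\max_jZ_j^2\le\sum_j|Y_j|\bigl(|Z_j|+|Z_{j-1}|\bigr).$$

Cauchy–Schwarz gives $\int\max_jZ_j^2\,d\pi\le Ck^{3/2}t$.

**Good paths.** Put $\tau=k^{4/5}$. Discard three classes of marked walks of length $k$.

- Walks with $\max_j|Z_j|>\tau$ have mass at most $Ck^{-1/10}t$.
- Walks with some $\kappa_e>k^4$ have mass at most $2t/k$, by (9).
- Other walks that repeat a vertex have mass $o(t)$. This follows from Lemma 5(a), since $\pi(\gamma)=O_k(d(\gamma))$.

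Keep the remaining paths that start at a row, or those that start at a column, whichever have more mass. Since $k$ is odd, no path is kept in both directions. For large $k$, these good paths have mass $m\ge c_0t/4$.

Each good path defines a move $\xi$. Odd steps are negative, with count $n_i+1$. Even steps are positive, with count $n_i$. The factors $d_v$ telescope, so $w(\xi)=\varrho^2e^{Z_k}$. The law of the marks gives

$$\pi(\xi)\le z^k\sqrt{d_{v_0}d_{v_k}}\prod_i\sqrt{p_{\lambda_{e_i}}(n_i)\,p_{\lambda_{e_i}}(n_i+1)}=z^ke^{Z_k/2}p(\xi). \tag{11}$$

Set $\varrho^2=z^ke^{\tau/2}$. Then $\pi(\xi)\le p(\xi)w(\xi)$.

Consider a marked subpath $I$ from position $i$ to position $j$. Let $p(I)$ be the probability of its prescribed counts. The same calculation leaves $e^{(Z_j-Z_i)/2}$ and at most two factors $d_v$. Thus

$$\pi(I)\le M^2e^\tau p(I). \tag{12}$$

**Overlaps.** We bound the quadratic term of Lemma 4. Suppose two intersecting good paths have an acyclic union. Their intersection is one subpath $I$, possibly a vertex. The ratio $p(\xi,\xi')/(p(\xi)p(\xi'))$ is $1/p(I)$ if their counts agree on $I$. Otherwise it is zero.

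Fix $\xi$, the subpath $I$, and its position and direction in $\xi'$. These choices determine the signs and marks of $\xi'$ on $I$. By (12) and the bound on extensions, the compatible $\xi'$ have mass at most $M^2e^\tau p(I)$. For a single vertex, use $\phi_v^2\le M$ and $p(I)=1$. All acyclic pairs therefore contribute at most $mA$, where

$$A=2(k+1)^3M^2e^\tau .$$

Now suppose the union contains a cycle. By (11), the pair contributes at most $e^\tau p(\xi,\xi')$. For fixed paths $\gamma,\gamma'$, different marks give disjoint events. Each event requires all negative cells to be occupied. These cells cover the union, so the total probability is $O_k(d(\gamma\cup\gamma'))$. By Lemma 5(a), all such pairs contribute $o(t)$.

Apply Lemma 4 with weights $\pi/A$ on the good paths. Lemma 3(b) gives

$$2z^{k/2}e^{\tau/4}\ge\frac{c_0}{8A}-o(1).$$

The left side decays exponentially in $k$, while $A=e^{o(k)}$. A sufficiently large $k$ gives a contradiction. ∎

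**Completion of Theorem 1.** Fix $\varepsilon>0$. By (2) and Lemma 3(a), we can choose $M$ and then $\Gamma$ so that ordinary cells outside $G_1$ have intensity at most $\varepsilon t$. Apply Lemma 7 at some $z_1\in(z,1)$, and set $y=1$ on hubs.

Evaluate (3) on $G_1$ with the damped weights $z\omega_{uv}y_uy_v$. Each fixed length contributes $o(t)$, by Lemma 5(b). By (7), all lengths above $k$ contribute at most

$$(z/z_1)^k\bigl(\operatorname{tr}(\Omega W\Omega)+\chi^\top W\chi\bigr)\le(z/z_1)^k\,2(1+\Gamma)\,t/\eta .$$

Here $\eta$ is fixed and $k$ is arbitrary. So the damped sum is $o(t)$.

Let $R$ contain the ordinary cells outside $G_1$ and the cells at vertices with $y_v<1$. Add the hub cells outside a maximum-weight spanning forest. Then $R$ is admissible and has intensity at most $2\varepsilon t+o(t)$. The remaining weights are undamped, so $\Xi_z^{\rm nb}(R)=o(t)$. This proves $3\Rightarrow5$. ∎

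### 5.4 Certificate Procedure

The proof removes the need for a combinatorial search over exception sets. Return to the original intensities $\lambda$.

**Step 1. Trimming.** Choose $M$ and $\Gamma$. Delete ordinary cells outside $G_1$.

**Step 2. Hub forest.** Delete hub cells outside a maximum-weight spanning forest.

**Step 3. Convex damping.** On the remaining ordinary cells, minimize over $x\ge0$ the sum of $\sum_e\lambda_ex_e$ and expression (3) with weights $z\omega_ee^{-x_e}$. Each walk weight is the exponential of an affine function of $x$, so the objective is convex.

**Step 4. Rounding.** Fix $\delta>0$ and delete the cells with $x_e>\delta$.

If the minimum is $o(t)$, Step 4 deletes intensity $o(t)$ and leaves $\Xi^{\rm nb}_{ze^{-\delta}}=o(t)$.

Conversely, assume the statements of Theorem 1. Section 4 shows that $S'$ need only add hub cells, so Section 5 applies to all ordinary cells. Steps 1 and 2 then delete arbitrarily little mass for suitable $M,\Gamma$. For fixed $M,\Gamma,z$, the choice $x_{uv}=-\log(y_uy_v)$ has objective $O(\varepsilon t)+o(t)$ for every $\varepsilon$. So the minimum is $o(t)$.

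## 6 Controlled Separations

**Typical directions.** Statement 1 concerns the worst direction. With bounded expected counts, a typical direction behaves in the same way.

**Corollary 1 (Failure is typical).** *Suppose $\max_e\lambda_e$ is bounded and the circuit certificate fails. Then there are $\delta>0$, $c_2<1$, and a subsequence with the following property. All but an $o(1)$ fraction of sign vectors $h\in\{\pm1\}^E$, centered and scaled so that $K_{\rm full}\sim c_2t$, satisfy $K_S(h)\ge(1+\delta)K_{\rm full}(h)$.*

*Proof.* By Theorem 1, some $c<1$ has $\operatorname{mmse}_{c\lambda}\ge\delta't$ along a subsequence. Write $\Lambda_{c\lambda}(h)=h^\top\Sigma h$, where $0\preceq\Sigma\preceq\operatorname{diag}(\lambda)$. Under random signs, this form has mean $\operatorname{mmse}_{c\lambda}$ and variance at most $2\|\Sigma\|_F^2=O(t)$. So almost all sign vectors have loss at least $\delta't/2$. Equation (5) holds along every subsequence and every choice of such vectors. This gives a uniform $\delta$. ∎

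**Regular supports.** The certificate also determines how many counters a horizon requires.

**Corollary 2 (Threshold and budget).** *Let $G$ be $r$-regular with fixed $r\ge3$ and girth tending to infinity. Let $P$ be uniform, and let $t=x|E|$ for fixed $x>0$. Every design satisfying Statement 1 with $S'=S$ has*

$$|S|\ge\frac{|V|}2\Bigl(r-1-\frac1{\omega(x)}\Bigr)-o(t).$$

*Some such design has*

$$|S|=\frac{|V|}2\Bigl(r-1-\Bigl\lfloor\frac1{\omega(x)}\Bigr\rfloor\Bigr)_+ .$$

*In particular, margins alone suffice exactly when $(r-1)\omega(x)\le1$.*

*Proof.* Take $U=\varnothing$ and $b=z\omega(x)$. Statement 5 gives a set $R$ of $o(t)$ cells such that $\mathsf B$ has spectral radius below one on $G-S-R$. Lemma 6 gives

$$0<\mathbf 1^\top\mathsf H\mathbf 1=|V|-\frac{2b}{1+b}\,|E\setminus(S\cup R)| .$$

Use $|E|=r|V|/2$ and let $z\to1$ to obtain the lower bound.

For the upper bound, put $j=\min\{r,1+\lfloor1/\omega(x)\rfloor\}$. A regular bipartite graph is a union of perfect matchings. Leave $j$ of them unstored and store the rest. Then $\operatorname{tr}\mathsf B^k\le j|V|z^k$, and the trace vanishes below the girth. Hence $\Xi_z^{\rm nb}(\varnothing)=o(t)$. ∎

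For $r=3$, the threshold solves $\omega(x)=1/2$, which gives $x\approx0.295$. Below it, margins have vanishing deficiency for the whole local family. Exact sufficiency still needs at least $|E|/3$ counters. The bound $1-(1-P(R))^t$ of Cao et al. tends to one.

## 7 Discussion and Limitations

**Storage targets.** Cao et al. separate reconstruction, exact sufficiency, and decision preservation in a small table. For the full local family, Theorem 1 shows that the approximate versions of these targets coincide. Decision slack then gives no further first-order saving. The saving over exact sufficiency comes from cycles that the sample rarely makes ambiguous.

**Negligible extensions.** The extension cannot always be omitted. Take the uniform law on one even cycle, with $S=\varnothing$. At fixed length, the local limit theorem gives $\Lambda_{c\lambda}(h)\sim ct$ for the alternating sign vector. Let the length grow slowly. Margins still lose this direction, while one counter of vanishing mass restores exact sufficiency.

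**Monotonicity.** Cao et al. use a deletion kernel to argue that stored power increases with the record count. That kernel need not exist. The margins of one record perfectly separate the uniform laws on the two diagonals of a $2\times2$ table. With two records, each law gives all-one margins with probability $1/2$. The decrease in power persists under small positive perturbations. Our proofs use only monotonicity of conditional variance.

**Computation and scope.** The theorem concerns a known null law, bounded local alternatives, and first-order record counts. It does not assert equality of the integer minima or give convergence rates. A specially aligned direction can be preserved when the certificate fails. The convex program checks a given design and does not find a minimum-cost one.

## 8 Reproducibility Statement

No proof relies on computation. The decimal threshold is obtained by evaluating the series (1).

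## 9 Conclusion

A weighted circuit condition determines when margins and counters preserve all local decisions in a growing table. It also determines when deficiency vanishes and when the table can be approximately reconstructed. The forest condition is its fixed-table case. In large sparse tables it permits a linear number of unresolved independent cycles and identifies the record horizon at which they begin to cost records.
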